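# On the Exact Threshold Structure of Quickest Intervention in the Local Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quickest intervention problem of Zhang, Wei, Wang and Ying, in which an agent responds to a hidden change-point by irreversibly raising an intervention level, at most one step per slot. They proved submodularity and a threshold structure for an *approximated* Bellman equation, in a local regime where the observation distributions of consecutive levels are about $\delta$ apart. We treat the *exact* Bellman equation, for finite, full-support, likelihood-ratio-ordered distributions. For $\delta$ below an explicit bound, three statements are equivalent: the action-value function is submodular for all admissible intervention costs; a threshold policy is optimal for all such costs; and an explicit index $R$ is at most one. Both $R\le1$ and $R>1$ occur for arbitrarily small $\delta$. In either case, with the other model parameters fixed, a closed-form threshold policy is within $O(\delta^2)$ of optimal, and it is exactly optimal under a separation condition on its thresholds. In the worst case, no threshold policy improves on the order $\delta^2$.

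## I. Introduction

An authority that suspects a harmful mutation in a spreading process, such as a virus variant or a doctored news story, must decide when to act and how strongly. Acting has a side effect. A successful intervention makes the mutated process resemble the benign one, and so removes evidence needed for later decisions. This paper asks: *when is it nevertheless optimal to tighten the intervention exactly when the posterior probability of a mutation exceeds a threshold?*

We work in the model of Zhang, Wei, Wang and Ying [1], which adds intervention levels to Shiryaev's quickest change detection problem [2]. Their main result [1, Theorem 2] concerns an approximated Bellman equation in which the next belief is replaced by its mean. It shows that the approximated action-value function is submodular and that the associated policy uses thresholds. On the basis of this result and of simulations, they expect similar behavior from the true optimal policy when $\delta$ is small. They prove neither a threshold structure for that policy nor an error bound. The obstacle is that the discarded term, although of size $O(\delta^2)$, can have a *slope* of order $\delta$, like the terms that are kept.

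The problem is a partially observed Markov decision process (POMDP). Lovejoy [3] and Krishnamurthy [4] obtain monotone value functions and myopic bounds on optimal POMDP policies, but such bounds do not imply a threshold structure. Krishnamurthy, Aprem and Bhatt [5] prove threshold optimality for multiple stopping when the observation law does not depend on the action. Ekström et al. [6] treat a continuous-time problem with a static hidden state, in which irreversible actions increase the learning rate. Non-monotone optimal policies in two-state problems go back to Ross's inspection model [7]. We know of no earlier criterion for the present model.

Our contributions, all under the model assumptions of Section III, are the following.

**(1) An Exact Criterion:** Under an explicit smallness condition, exact submodularity and threshold optimality hold for all admissible intervention costs if and only if $R\le 1$. A stronger bound on $R$ is sufficient without any smallness condition (Theorem 1).

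**(2) A Low-Complexity Policy with Guarantees:** We solve for the approximated thresholds, which [1] only bounds. In the local regime, the resulting policy has excess cost $O(\delta^2)$ in the true problem. It is exactly optimal under a separation condition (Theorem 2).

**(3) A Matching Lower Bound:** With sufficiently many levels and a sufficiently long mean horizon and mean change time, there are admissible costs for which every threshold policy loses $\Omega(\delta^2)$ as $\delta\to0$ (Theorem 3).

## II. Motivating Examples

Below, $\alpha$ is the benign observation distribution, and $\beta_a$ is the mutated distribution under level $a\in\{0,\dots,A\}$.

### A. Binary Alarms

A monitor reports $z=1$ (quiet) or $z=2$ (alarm), and each level removes the same amount of excess alarm probability:
$$\alpha=(\tfrac12,\tfrac12),\qquad \beta_a=\big(\tfrac12-(A-a)\delta,\ \tfrac12+(A-a)\delta\big).\tag{1}$$
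We will see that, for small $\delta$, thresholds are always optimal when $A\le5$ and can fail when $A=6$.

### B. Graded Symptoms

The simulations of [1] use $A=3$ and five severity grades. After correcting a misprint in the middle entry, the distributions are
$$\alpha(z)=\tfrac15,\qquad \beta_a(z)=\tfrac15+(3-a)(z-3)\delta,\qquad z=1,\dots,5.\tag{2}$$
We will prove exact threshold optimality for this family in an explicit parameter range.

## III. Model

### A. Notation

We write $x^+=\max\{x,0\}$ and $\psi_y(\pi)=(\pi-y)^+$. A prime on a function denotes its right derivative on $[0,1)$. Let $\mathcal D$ be the class of differences of Lipschitz concave functions on $[0,1]$. It is closed under sums and minima.

### B. Sequential Diffusion and Intervention Model

Fix $\lambda,\rho\in(0,1)$ and $A\ge2$. The change-point $\tau$ and the horizon $T$ are independent geometric variables on $\{1,2,\dots\}$ with parameters $\lambda$ and $1-\rho$. The observation $z_t\in\{1,\dots,Z\}$ is drawn from $\alpha$ if $t<\tau$ and from $\beta_{a_{t-1}}$ otherwise. Starting from $a_{-1}=0$, the agent chooses $a_t\in\{a_{t-1},\min\{a_{t-1}+1,A\}\}$.

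Observation $z$ costs $c_p^z$, which is non-decreasing in $z$. Level $a$ costs $c_i^a$ per slot, with $c_i^0=0$. Put
$$D_i^a=c_i^a-c_i^{a-1},\qquad D_p^a=\sum_z(\beta_a(z)-\beta_{a-1}(z))c_p^z .$$

### C. Dominance Assumptions

All distributions have full support. As in [1], $\beta_A=\alpha$, the ratio $\beta_{a-1}(z)/\beta_a(z)$ is non-decreasing in $z$, and $D_p^a<0$. In particular, $\beta_{a-1}$ stochastically dominates $\beta_a$. An intervention cost vector is **admissible** if
$$0\le D_i^a<-D_p^a\qquad(1\le a\le A).$$
These are the monotonicity and "stricter is better" conditions of [1]. The next assumption, also from [1], is used only where stated.

**Assumption 1 (Local Intervention).** For a fixed $\gamma\in(0,1)$, all $a\ge1$ and all $2\le j\le Z$,
$$\gamma\delta\le\sum_{z\ge j}(\beta_{a-1}(z)-\beta_a(z))\le\delta .$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\alpha,A,\gamma,\lambda,\rho$ and $c_p$.

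### D. Problem Formulation

**Problem 1.** Minimize $C^\mu=\mathbb E_\mu\big[c_i^{a_0}+\sum_{t=1}^{T-1}(c_p^{z_t}+c_i^{a_t})\big]$ over non-anticipating policies $\mu$.

## IV. An Exact Criterion for the Threshold Structure

### A. Belief MDP Formulation

Let $\pi$ be the posterior probability that the change has occurred, and let $\tilde\pi=m(\pi)=\pi+\lambda(1-\pi)$. Define
$$\sigma_a(\pi,z)=\tilde\pi\beta_a(z)+(1-\tilde\pi)\alpha(z),\qquad T_a(\pi,z)=\frac{\tilde\pi\beta_a(z)}{\sigma_a(\pi,z)},$$
$$P_aF(\pi)=\sum_z\sigma_a(\pi,z)F(T_a(\pi,z)),\qquad \ell_a(\pi)=c_i^a+\rho\sum_z\sigma_a(\pi,z)c_p^z .$$
The Bellman equation [1, Eq. (19)] is
$$J_a=\ell_a+\rho P_aV_a,\qquad V_a=\min\{J_a,J_{\min\{a+1,A\}}\},\tag{3}$$
and the optimal cost in Problem 1 is $C^*=V_0(0)$. The approximated functions $\tilde J_a,\tilde V_a$ of [1] solve (3) with $P_aF$ replaced by $F\circ m$.

The gain from escalating to level $a$ is $f_a=J_{a-1}-J_a$. We set $f_{A+1}=0$.

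**Definition 1.** $J$ is *submodular* if every $f_a$ is non-decreasing. A *threshold policy* is a stationary policy that, for each $a$, moves from level $a-1$ to level $a$ exactly on an upper interval of $[0,1]$, possibly empty. A policy is *optimal* if it is optimal from every level and belief.

Submodularity implies that a threshold policy is optimal: escalate when $f_a\ge0$.

We will use the quantities
$$r=\rho(1-\lambda),\qquad k_a=-rD_p^a,\qquad h_a=\sum_{j>a}k_j,\qquad H_a=\sum_{j>a}r^{j-a-1}k_j,$$
$$\varepsilon=\max_{a,z}\Big|\ln\frac{\beta_a(z)}{\alpha(z)}\Big|,\qquad s(\pi)=-\ln(1-\pi),\qquad \Lambda=-\ln(1-\lambda),$$
with $s(1)=\infty$. The function $\ell_a$ is affine with slope $h_a$, and
$$\ell_{a-1}(\pi)-\ell_a(\pi)=k_a(\pi-\bar\pi_a),\qquad \bar\pi_a=\frac{D_i^a}{k_a}-\frac{\lambda}{1-\lambda}.$$
Since $D_i^a=-\rho D_p^a\,m(\bar\pi_a)$, we may specify intervention costs through the numbers $\bar\pi_a$. The costs are admissible whenever all $m(\bar\pi_a)$ lie in $[0,1]$.

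The first lemma collects basic tools. Concavity is classical [8], and the comparison of observation laws through the functions $\psi_y$ follows [4].

**Lemma 1.**

(a) For $\pi<1$, we have $s(T_a(\pi,z))-s(\pi)\in[\Lambda-\varepsilon,\Lambda+\varepsilon]$.

(b) $P_a$ preserves concavity, and $P_aF=F\circ m$ for affine $F$. If $F$ is concave, monotone and $B$-Lipschitz, then
$$F(\tilde\pi)-B\varepsilon\tilde\pi(1-\tilde\pi)\le P_0F(\pi)\le\dots\le P_AF(\pi)=F(\tilde\pi).$$

(c) The formula
$$K_a(\pi,[y,1))=\sum_z\big[(1-y)\beta_a(z)+y\alpha(z)\big]1_{\{T_a(\pi,z)\ge y\}}\tag{4}$$
defines a Markov kernel on $[0,1)$, with $K_a(\pi,\cdot)$ supported on $[T_a(\pi,1),T_a(\pi,Z)]$. For $F\in\mathcal D$, we have $P_aF\in\mathcal D$ and $(P_aF)'=(1-\lambda)K_aF'$.

(d) $J_a,V_a,\tilde J_a,\tilde V_a$ are concave, with slopes in $[0,h_0/(1-r)]$.

All proofs are in the appendix.

### B. The Information Term and the Index $R$

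For $\pi\in[0,1)$ and $y\in(0,1)$, define
$$Q_{b,a}(\pi,y)=\sum_{z,z'}\Big[(1-y)\frac{\beta_b(z)-\lambda\alpha(z)}{1-\lambda}\beta_a(z')+y\,\alpha(z)\alpha(z')\Big]1_{\{T_a(T_b(\pi,z),z')\ge y\}}.\tag{5}$$
Then set
$$\Phi_a=Q_{a-1,a}-Q_{a,a},\qquad d_a=\sup_{\pi,y}\Phi_a(\pi,y),\qquad R=\max_{1\le a<A}\frac{r^2d_aH_a}{k_a}.\tag{6}$$
The index $R$ involves neither a value function nor the intervention costs.

**Lemma 2.** For $1\le a\le A$,
$$f_a=k_a(\pi-\bar\pi_a)+E_a+\rho P_{a-1}\min\{f_a,0\}+\rho P_af_{a+1}^+,\tag{7}$$
where
$$E_a=\rho(P_{a-1}-P_a)J_a=\rho^2(P_{a-1}-P_a)P_aV_a\le0.$$
Moreover, $Q_{b,a}(\pi,y)=(K_bK_a)(\pi,[y,1))$. With the non-negative measure $\zeta_a=-dV_a'$ on $(0,1)$,
$$E_a'(\pi)=-r^2\int\Phi_a(\pi,y)\,\zeta_a(dy).\tag{8}$$
Finally, $0\le d_a\le1$, and $\Phi_a(\pi,y)=0$ unless
$$-2\varepsilon<s(y)-s(\pi)-2\Lambda\le2\varepsilon.\tag{9}$$

The term $E_a$ measures the value of the information given up by escalating. It is absent from the approximated equation.

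### C. A Structural Result for the Optimal Policy

Let $n=\lceil4\varepsilon/(\Lambda-\varepsilon)\rceil$ if $\varepsilon<\Lambda$, and $n=\infty$ otherwise. Put
$$N=\sum_{0\le t<n}r^t,\qquad \Gamma=\max_{1\le a<A}\frac{H_a}{k_a}.$$
Our smallness condition is
$$5\varepsilon\le\Lambda\qquad\text{and}\qquad\Gamma(e^{5\varepsilon}-1)\le1.\tag{L}$$
It implies $N=1$.

**Theorem 1.** The exact belief MDP (3) has the following properties.

(i) If $RN\le1$, then for every admissible cost vector, every $a$ and all $x<x'$,
$$f_a(x')-f_a(x)\ge(1-RN)k_a(x'-x).$$
Hence $J$ is submodular and a threshold policy is optimal.

(ii) Under (L), the following are equivalent:

- $J$ is submodular for every admissible cost vector;
- for every admissible cost vector, some threshold policy is optimal;
- $R\le1$.

(iii) Under Assumption 1, condition (L) holds whenever
$$\delta\le\delta_0:=\frac{\min_z\alpha(z)}{5A}\min\Big\{\lambda,\frac\gamma A\Big\}.$$

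Taking $E_a=0$ in the proof of (i) recovers the submodularity of $\tilde J$ proved in [1]. The new step is to show that, once the higher levels are submodular, $\zeta_a$ has mass at most $NH_a$ on the window (9).

Necessity rests on the next lemma, whose construction places mass exactly $H_a$ at a prescribed point.

**Lemma 3.** Assume (L). Let $1\le a<A$ and $y\in(0,1)$, and let $\pi_\circ$ belong to
$$W=\{\pi\in[0,1):|s(y)-s(\pi)-2\Lambda|\le2\varepsilon\}.$$
There is an admissible cost vector for which
$$f_a(\pi)=\int_{\pi_\circ}^{\pi}\big[k_a-r^2H_a\Phi_a(x,y)\big]dx\qquad(\pi\in W).\tag{10}$$
For these costs, $f_{a+1}\le0$ on $[0,y]$ and $\bar\pi_a\ge\pi_\circ-\Gamma\varepsilon$.

### D. Evaluating the Criterion

**Corollary 1.** Let $S=r^2+r^3+\dots+r^A$.

(a) Under Assumption 1, $\gamma\alpha(Z)^2S\le R\le S/\gamma$.

(b) For family (1), $R=S/4+O(\delta)$. Thus, for all sufficiently small $\delta$, thresholds are optimal for all admissible costs if $S<4$, and fail for some admissible costs if $S>4$.

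(c) For family (2) with $\lambda\le1/2$ and $\delta\le\lambda/150$, the function $J$ is submodular for every $\rho$ and every admissible cost vector.

In (b), $S<4$ whenever $A\le5$, whereas $A=6$ and $r=0.95$ give $S>4.08$. By (a), for *every* $\alpha$ and $\gamma$, thresholds fail for some admissible costs at all small $\delta$, provided that $A$ is large and $r$ is close to one. Locality alone therefore does not guarantee a threshold structure.

## V. A Low-Complexity Algorithm with Provable Guarantees

This section makes no assumption on $R$. Define
$$\tilde\pi_a^*=1-\max_{a\le b\le A}\frac{\sum_{j=a}^b\rho^{j-a}k_j(1-\bar\pi_j)}{\sum_{j=a}^br^{j-a}k_j}.\tag{11}$$
This is a maximal ratio of the kind familiar from the Gittins index [9]. Keeping only $b=a$ gives the upper bound $\bar\pi_a$ of [1, Corollary 2].

**Algorithm 1 (policy $\tilde\mu$).** Compute (11) from the $k_j$ and $\bar\pi_j$, using $O(A^2)$ operations. At level $a-1$, escalate if and only if the current posterior is at least $\tilde\pi_a^*$.

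Because each threshold belongs to one level, the thresholds need not increase with $a$. For example, $A=2$, $k_1=k_2$, $\bar\pi_2=0$ and $\bar\pi_1\in(\lambda,1)$ give $\tilde\pi_1^*>\tilde\pi_2^*$.

Put
$$\eta=\frac{\varepsilon h_0}{(1-r)^2},\qquad w=\frac{\eta}{\min_ak_a},\qquad \nu=\inf\Big|\frac{s(\tilde\pi_b^*)-s(\tilde\pi_a^*)}{t}-\Lambda\Big|.$$
The infimum is over integers $t\ge1$ and levels $a\le b$ with $\tilde\pi_a^*,\tilde\pi_b^*<1$, and $\inf\emptyset=\infty$.

**Theorem 2.** For every admissible cost vector, the following hold.

(i) The policy $\tilde\mu$ solves the approximated Bellman equation. In the true problem, its cost from any level and belief exceeds the optimum by at most $\eta$.

(ii) The true gain $f_a(\pi)$ has the sign of $\pi-\tilde\pi_a^*$ whenever $|\pi-\tilde\pi_a^*|>w(1-\pi)$.

(iii) If $w\le1/2$ and $4w+\varepsilon<\nu$, then $\tilde\mu$ is exactly optimal in the true problem.

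Under Assumption 1, $\eta=O(\delta^2)$, while $w$ and $\varepsilon$ are $O(\delta)$.

Part (i) uses the standard argument that open-loop feedback control is no worse than open-loop control [10]. Part (iii) is a dynamic instance of a principle studied by De Lara and Gossner [11]: weak information has no value where the value function is locally affine.

**Corollary 2.** Consider a family satisfying Assumption 1 with $D_p^a=\delta p_a$ and $D_i^a=\delta e_a$, where $p$ and $e$ do not depend on $\delta$. For Lebesgue-almost every $e$ giving admissible costs, $\tilde\mu$ is exactly optimal for all sufficiently small $\delta$. The required bound on $\delta$ depends on $e$.

## VI. Lower Bound and Regret

The exceptional costs matter even from the initial state of Problem 1.

**Theorem 3.** Fix $\alpha,A,\gamma,\lambda,\rho,c_p$ with $\gamma\alpha(Z)^2S>1$. There are $c,\delta_1>0$ with the following property. For every $\delta\le\delta_1$ and all distributions $(\beta_a)$ satisfying Section III-C and Assumption 1, there is an admissible cost vector for which every threshold policy $\mu$ has
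$$C^\mu-C^*\ge c\,\delta^2.$$

Thus Algorithm 1 attains the best worst-case order in $\delta$ available to threshold policies.

## VII. Conclusion

Under the smallness condition (L), a single index decides whether the exact quickest intervention problem has a threshold solution for all admissible costs. Whatever its value, closed-form thresholds lose $O(\delta^2)$ in the local regime, and this order is sharp in the worst case. Outside (L), we have proved only sufficient conditions. In particular, Corollary 1(c) does not reach the value $\delta=0.02$ used in several experiments of [1].

## Appendix

### Proof of Lemma 1

Part (a) follows from
$$1-T_a(\pi,z)=\frac{(1-\lambda)(1-\pi)}{1-\tilde\pi+\tilde\pi\beta_a(z)/\alpha(z)}.$$
Note also that $T_a$ is strictly increasing in $\pi$ and non-decreasing in $z$.

For (b), the mean of the posterior is $\tilde\pi$, which settles the affine case. Every $F\in\mathcal D$ can be written as
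$$F(\pi)=F(0)+F'(0)\pi+\int_{(0,1)}\psi_y(\pi)\,dF'(y),\tag{12}$$
where $dF'$ is a finite signed measure, non-positive when $F$ is concave. Also,
$$P_a\psi_y(\pi)=\sum_z\big[(1-y)\tilde\pi\beta_a(z)-y(1-\tilde\pi)\alpha(z)\big]^+.\tag{13}$$
This is convex in $\pi$, so $P_a$ preserves concavity.

The positive brackets in (13) correspond to a set $\{z\ge j\}$, to which $\beta_{a-1}$ gives at least as much mass as $\beta_a$. Hence $P_{a-1}\psi_y\ge P_a\psi_y$, and (12) gives $P_{a-1}F\le P_aF$ for concave Lipschitz $F$. The leftmost inequality in (b) follows from monotonicity, the Lipschitz bound and
$$\mathbb E(T_0-\tilde\pi)^+=\mathbb E(\tilde\pi-T_0)^+=\tilde\pi(1-\tilde\pi)\sum_z(\alpha(z)-\beta_0(z))^+\le\varepsilon\tilde\pi(1-\tilde\pi).$$

For (c), the right side of (4) is left-continuous in $y$. It equals $1$ for $y\le T_a(\pi,1)$ and $0$ for $y>T_a(\pi,Z)$. Its jumps are downward, and between jumps its slope is $\sum_{z\ge j}(\alpha(z)-\beta_a(z))\le0$ for some $j$. It is therefore the tail of a probability measure with the stated support.

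Differentiating (13) gives $(P_a\psi_y)'(\pi)=(1-\lambda)K_a(\pi,[y,1))$. The claim for $F\in\mathcal D$ follows from (12), dominated convergence and Fubini's theorem.

For (d), run value iteration from zero. Concavity and the slope range are preserved because $0\le h_a\le h_0$ and $h_0+rh_0/(1-r)=h_0/(1-r)$. Both properties pass to the uniform limit. ∎

### Proof of Lemma 2

We have
$$V_{a-1}=J_a+\min\{f_a,0\},\qquad V_a=J_a-f_{a+1}^+.\tag{14}$$
Substituting these into $f_a=\ell_{a-1}-\ell_a+\rho P_{a-1}V_{a-1}-\rho P_aV_a$ gives (7). The two forms of $E_a$ agree because $P_{a-1}\ell_a=P_a\ell_a$. Its sign follows from Lemma 1(b),(d).

Summing over two observations gives
$$P_bP_a\psi_y(\pi)=\sum_{z,z'}\Big[(1-y)\big(\tilde\pi\beta_b(z)+(1-\tilde\pi)\lambda\alpha(z)\big)\beta_a(z')-y(1-\tilde\pi)(1-\lambda)\alpha(z)\alpha(z')\Big]^+.$$
Each bracket is affine in $\pi$ and has the sign of $T_a(T_b(\pi,z),z')-y$, which is strictly increasing in $\pi$. So the right derivative is $(1-\lambda)^2Q_{b,a}(\pi,y)$. By Lemma 1(c), it also equals $(1-\lambda)^2(K_bK_a)(\pi,[y,1))$.

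Next, $E_a'=r^2(K_{a-1}K_a-K_aK_a)V_a'$ and $V_a'(x)=V_a'(0)-\zeta_a((0,x])$. These identities give (8).

By Lemma 1(a),(c), both two-step kernels are supported on $\{x:|s(x)-s(\pi)-2\Lambda|\le2\varepsilon\}$. Their tails therefore agree outside (9). The bounds on $d_a$ follow. ∎

### Proof of Lemma 3

*Step 1: the levels above $a$.* Define $y_{a+1}=y$ and $s(y_{j+1})=s(y_j)+\Lambda-5\varepsilon$. Put
$$I_j=\{\pi\in[0,1]:s(\pi)\ge s(y_j)-4\varepsilon\}.$$
By Lemma 1(a) and (L), every posterior reached from $I_j$ lies in $[y_{j+1},1]\subset[y_j,1]\subset I_j$.

For $a<j\le A$, choose
$$\bar\pi_j=y_j+\frac{\rho H_j}{k_j}\big(m(y_j)-y_{j+1}\big)=y_j+\frac{rH_j}{k_j}(e^{5\varepsilon}-1)(1-y_j).$$
By (L), $\bar\pi_j\in[y_j,1)$. We claim that, whatever the lower cost increments are,
$$J_j\text{ is affine on }I_j,\qquad f_j=H_{j-1}(\pi-y_j)\text{ on }I_j,\qquad f_j^+=H_{j-1}\psi_{y_j}\text{ on }[0,1].\tag{15}$$

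We use downward induction on $j$. By (14) and the claim for $j+1$, the function $V_j$ is affine on $[y_{j+1},1]$, and $f_{j+1}^+=H_j\psi_{y_{j+1}}$. Both facts also hold for $j=A$, since $V_A$ is constant and $H_A=0$. Hence $J_j$ is affine on $I_j$, and $E_j=0$ there.

The function
$$U_j=k_j(\pi-\bar\pi_j)+\rho H_jP_j\psi_{y_{j+1}}$$
is non-decreasing on $[0,1]$. On $I_j$ it equals $(k_j+rH_j)(\pi-y_j)=H_{j-1}(\pi-y_j)$. There, (7) reads
$$f_j=U_j+\rho P_{j-1}\min\{f_j,0\}.$$
By contraction, this equation has a unique bounded solution on $I_j$. The solution is $U_j$, because all posteriors from $I_j$ are at least $y_j$. On $[0,y_j]$, equation (7) and $E_j\le0$ give $f_j\le U_j\le0$. This proves (15).

In particular, $V_a+H_a\psi_y$ is affine on $I_{a+1}$, and $f_{a+1}\le0$ on $[0,y]$.

*Step 2: the cost of level $a$.* If $\pi\ge\min W$, every two-step posterior from $\pi$ lies in $I_{a+1}$. Hence
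$$E_a(\pi)=-\rho^2H_a(P_{a-1}-P_a)P_a\psi_y(\pi),\qquad E_a'(\pi)=-r^2H_a\Phi_a(\pi,y).\tag{16}$$
This expression does not involve the costs still to be chosen. Set
$$\bar\pi_a=\pi_\circ+E_a(\pi_\circ)/k_a,\qquad \bar\pi_j=0\quad(j<a).$$
Lemma 1(b), applied to the concave, monotone, $1$-Lipschitz function $-P_a\psi_y$, gives
$$\pi_\circ-\Gamma\varepsilon\,m(\pi_\circ)\le\bar\pi_a\le\pi_\circ .$$
Since $\Gamma\varepsilon\le1/5$, we get $m(\bar\pi_a)\in[0,1]$. The costs are therefore admissible.

*Step 3: the remaining terms of (7) vanish on $W$.* Any posterior $x$ reached in one step from $W$ satisfies $|s(x)-s(y)+\Lambda|\le3\varepsilon$. In particular $x\le y$, so $P_af_{a+1}^+=0$ on $W$.

Such an $x$ also lies in
$$I=\{x\in[0,1]:s(x)\ge s(y)-\Lambda-3\varepsilon\},$$
a set closed under posterior updates. Since $5\varepsilon\le\Lambda$, every point of $I$ is at least $\pi_\circ\ge\bar\pi_a$, and every two-step posterior from $I$ is at least $y$. Thus $E_a=0$ on $I$ by (16).

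Equation (7) now gives $\inf_If_a\ge\rho\min\{\inf_If_a,0\}$, so $f_a\ge0$ on $I$. Hence $P_{a-1}\min\{f_a,0\}=0$ on $W$.

It follows that $f_a=k_a(\pi-\bar\pi_a)+E_a$ on $W$. This vanishes at $\pi_\circ$, and (16) yields (10). ∎

### Proof of Theorem 1

*Part (i).* We use downward induction on $a$. Suppose that $f_j$ is non-decreasing for all $j>a$.

For $a\le j<A$, the first identity in (14) gives
$$V_j'\ge J_{j+1}'=h_{j+1}+rK_{j+1}V_{j+1}'.$$
Since $V_A'=0$, it follows that $V_a'\ge v_a:=\sum_{j>a}r^{j-a-1}h_j$. The second identity in (14) gives
$$V_a'\le J_a'=h_a+rK_aV_a'.$$
Using $h_A=0$, we compute
$$h_a-(1-r)v_a=\sum_{j>a}r^{j-a-1}(h_{j-1}-h_j)=H_a .$$
The bounded non-increasing function $g=V_a'-v_a$ therefore satisfies
$$0\le g\le H_a+rK_ag.\tag{17}$$

Fix $\pi<1$. If $n=\infty$, then (17) gives $\zeta_a((0,1))\le\sup g\le H_a/(1-r)=NH_a$.

If $n<\infty$, the window (9) is an interval $(u,v]$ with $u>0$ and $s(v)-s(u)=4\varepsilon$. Each step of $K_a$ raises $s$ by at least $\Lambda-\varepsilon$, so $K_a^n(u,\cdot)$ is supported on $[v,1)$. Iterating (17) gives
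$$g(u)\le NH_a+r^ng(v)\le NH_a+g(v).$$
Hence $\zeta_a((u,v])=g(u)-g(v)\le NH_a$.

In both cases, (8) yields $E_a'\ge-r^2d_aNH_a\ge-RNk_a$. Thus $G=k_a(\pi-\bar\pi_a)+E_a$ has slope at least $(1-RN)k_a\ge0$.

By (7), $f_a$ is the fixed point of the contraction
$$F\mapsto G+\rho P_{a-1}\min\{F,0\}+\rho P_af_{a+1}^+ .$$
By Lemma 1(c), this map preserves the non-decreasing functions in $\mathcal D$. Iterating from zero shows that $f_a$ is non-decreasing. Equation (7) then shows that $f_a-G$ is non-decreasing, which completes the induction.

*Part (ii).* Under (L) we have $N=1$. So $R\le1$ implies submodularity, which implies threshold optimality.

Suppose instead that $R>1$. Choose $a,x,y$ with $r^2H_a\Phi_a(x,y)>k_a$. By (5), $\Phi_a(\cdot,y)$ is a right-continuous step function, so it is constant on some $[x,x']$ with $x<x'<1$. By (9), this interval lies in $W$.

Apply Lemma 3 with $\pi_\circ=(x+x')/2$. It gives admissible costs with
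$$f_a(x)>0>f_a(x').$$
At level $a-1$, every optimal policy therefore escalates at $x$ and does not escalate at $x'>x$. No threshold policy does this.

*Part (iii).* Let $\alpha_{\min}=\min_z\alpha(z)$. Assumption 1 gives $|\beta_a(z)-\alpha(z)|\le A\delta$. Together with summation by parts in $D_p^a$, this yields
$$e^{-\varepsilon}\ge1-\frac{A\delta}{\alpha_{\min}},\qquad \gamma\delta\le\frac{k_a}{r(c_p^Z-c_p^1)}\le\delta.\tag{18}$$
Hence $1+\Gamma\le A/\gamma$. For $\delta\le\delta_0$, we obtain
$$1-e^{-5\varepsilon}\le\frac{5A\delta}{\alpha_{\min}}\le\min\Big\{\lambda,\frac1{1+\Gamma}\Big\},$$
which implies (L). ∎

### Proof of Corollary 1

*Part (a).* The upper bound follows from $d_a\le1$ and (18).

For the lower bound, fix $x<1$ and let $y=T_a(T_{a-1}(x,Z),Z)$. We claim that
$$\Phi_a(\pi,y)\ge\alpha(Z)^2\quad\text{if }\pi\ge x\text{ and }T_a(\pi,Z)<T_{a-1}(x,Z).\tag{19}$$
First, $Q_{a,a}(\pi,y)=0$ because $T_a(T_a(\pi,Z),Z)<y$. Next, by the term $z=Z$ of (4), $K_{a-1}(\pi,\cdot)$ gives mass at least $\alpha(Z)$ to $[T_{a-1}(x,Z),1)$. From any point of that set, $K_a$ gives mass at least $\alpha(Z)$ to $[y,1)$. This proves (19).

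Since $\beta_{a-1}(Z)>\beta_a(Z)$, we may take $\pi=x$. Thus $d_a\ge\alpha(Z)^2$. Finally, $r^2H_1/k_1\ge\gamma S$ by (18).

*Part (b).* All $k_a$ are equal, and each weight in (5) is $\frac14+O(\delta)$, uniformly in $y$. Since $d_a\ge\frac14$, it suffices to show that at most one pair $(z,z')$ is counted in $Q_{a-1,a}$ but not in $Q_{a,a}$.

Such a pair must have $z=2$. If both values of $z'$ qualified, we would have
$$T_a(T_a(\pi,2),2)<T_a(T_{a-1}(\pi,2),1).$$
Write $L_a=\beta_a/\alpha$ and $o=\tilde\pi/(1-\tilde\pi)$. The odds of $T_a(T_b(\pi,z),z')$ are $L_a(z')(L_b(z)o+\lambda)/(1-\lambda)$. The last inequality would therefore imply
$$\frac{L_a(2)}{L_a(1)}<\frac{L_{a-1}(2)o+\lambda}{L_a(2)o+\lambda}\le\frac{L_{a-1}(2)}{L_a(2)}\le1+2\delta.$$
For $a<A$, this contradicts $L_a(2)\ge1+2\delta$ and $L_a(1)<1$. Hence $d_a=\frac14+O(\delta)$, and Theorem 1 gives the conclusion.

*Part (c).* We have $e^{-5\varepsilon}\ge(1-30\delta)^5\ge1-\lambda$, so $N=1$. All weights in (5) are non-negative because $\beta_b\ge0.9\alpha\ge\lambda\alpha$.

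For $z\le3$, both the weight and the indicator in $Q_{a-1,a}$ are at most those in $Q_{a,a}$. Only $z=4,5$ can contribute positively, so
$$d_a\le\sum_{z=4,5}\Big[\alpha(z)+\frac{\beta_{a-1}(z)-\alpha(z)}{1-\lambda}\Big]\le\frac25+\frac{9\delta}{1-\lambda}\le0.46 .$$
Since $H_a\le2k_a$ for $a\ge1$, we have $R\le0.92$. Theorem 1(i) applies. ∎

### Proof of Theorem 2

*The approximated thresholds.* Let $m^i$ denote the $i$-fold iterate of $m$. Set $\varphi_{A+1}=0$ and
$$\varphi_a(\pi)=\max_{a\le b\le A}\sum_{j=a}^b\rho^{j-a}k_j\big(m^{j-a}(\pi)-\bar\pi_j\big)=k_a(\pi-\bar\pi_a)+\rho\,\varphi_{a+1}^+(m(\pi)).$$
This function has slope at least $k_a$. Since $1-m^i(\pi)=(1-\lambda)^i(1-\pi)$, its unique real zero is (11).

Let $\tilde f_a=\tilde J_{a-1}-\tilde J_a$ and $\tilde f_{A+1}=0$. Suppose inductively that $\tilde f_{a+1}^+=\varphi_{a+1}^+$. The analogue of (7) is then
$$\tilde f_a=\varphi_a+\rho\min\{\tilde f_a\circ m,0\}.$$
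The set $\{\varphi_a\ge0\}$ is invariant under $m$, so $\tilde f_a=\varphi_a$ there by contraction. Elsewhere, $\tilde f_a\le\varphi_a<0$. This closes the induction and shows that
$$\operatorname{sign}\tilde f_a(\pi)=\operatorname{sign}(\pi-\tilde\pi_a^*),\qquad|\tilde f_a(\pi)|\ge k_a|\pi-\tilde\pi_a^*|.\tag{20}$$
In particular, $\tilde\mu$ solves the approximated equation.

*The approximation error.* Write
$$\tilde J_a-J_a=\rho(\tilde V_a\circ m-P_a\tilde V_a)+\rho P_a(\tilde V_a-V_a).$$
By Lemma 1(b),(d), the first term lies between $0$ and $r\varepsilon h_0(1-\pi)/(1-r)$. The difference $\tilde V_a-V_a$ lies between the minimum and the maximum over $b$ of $\tilde J_b-J_b$. Also, $\rho P_a$ maps the function $1-\pi$ to $r(1-\pi)$. Iterating and summing the geometric series gives
$$0\le\tilde J_a(\pi)-J_a(\pi)\le\eta(1-\pi).\tag{21}$$
Hence $|f_a-\tilde f_a|\le\eta(1-\pi)$. With (20), this proves (ii).

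If $\tilde\mu$ selects $b$ at level $a$ and belief $\pi$, concavity gives
$$\ell_b(\pi)+\rho P_b\tilde V_b(\pi)\le\tilde J_b(\pi)=\tilde V_a(\pi).$$
Iterating this inequality shows that the true cost of $\tilde\mu$ is at most $\tilde V_a\le V_a+\eta$. This proves (i).

*Exact optimality.* Define the bands
$$\mathcal B_a=\{\pi\in[0,1):|\pi-\tilde\pi_a^*|\le w(1-\pi)\}.$$
Outside $\mathcal B_a$, including at $\pi=1$, the signs of $f_a$ and $\tilde f_a$ agree. Since $w\le1/2$, the band is empty if $\tilde\pi_a^*\ge1$. Otherwise $|s(\pi)-s(\tilde\pi_a^*)|\le2w$ on it.

Fix $\pi\in\mathcal B_a$ and $t\ge1$. Let $x$ be either $m^t(\pi)$ or any posterior reachable from $\pi$ in $t$ steps. By Lemma 1(a),
$$|s(x)-s(\tilde\pi_a^*)-t\Lambda|\le2w+t\varepsilon .$$
For every $b\ge a$ with $\tilde\pi_b^*<1$,
$$|s(\tilde\pi_a^*)+t\Lambda-s(\tilde\pi_b^*)|\ge t\nu>4w+t\varepsilon .$$
So $x\notin\mathcal B_b$, and the side of $\tilde\pi_b^*$ on which $x$ lies depends only on $t$ and $b$. This is also true when $\tilde\pi_b^*\ge1$.

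Consequently, after either first action $b\in\{a-1,a\}$, the true and approximated optimal policies follow the same deterministic action sequence. The costs $\ell_j$ are affine, and the mean posterior after $t$ steps is $m^t(\pi)$. Hence $J_b(\pi)=\tilde J_b(\pi)$ for both first actions.

Thus $f_a=\tilde f_a$ on $\mathcal B_a$, which proves (iii). The stated orders follow from (18). ∎

### Proof of Corollary 2

The thresholds (11), and hence $\nu$, do not depend on $\delta$. The terms defining $\nu$ tend to $\Lambda>0$ as $t\to\infty$. So $\nu=0$ only if
$$s(\tilde\pi_b^*)-s(\tilde\pi_a^*)=t\Lambda$$
for some $a<b$ and $t\ge1$.

By (11), $\tilde\pi_a^*$ is strictly increasing in $e_a$, while $\tilde\pi_b^*$ does not depend on $e_a$. By Fubini's theorem, each of these countably many equations defines a null set. Off their union, Theorem 2(iii) applies once $\delta$ is small. ∎

### Proof of Theorem 3

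Take $\delta\le\delta_0$, so that (L) holds. The constants $c_1,c_2,c_3>0$ below depend only on the fixed parameters.

*Two nearby reachable beliefs.* Put $o(\pi)=\tilde\pi/(1-\tilde\pi)$ and $L=\beta_0/\alpha$. At level $0$, observation $z$ maps $o$ to $(L(z)o+\lambda)/(1-\lambda)$.

For an integer $M\ge2$, let $x$ and $x'$ be the beliefs reached from $\pi=0$ at level $0$ by the length-$M$ sequences $(1,\dots,1,Z,1)$ and $(1,\dots,1,1,Z)$. Then
$$o(x')-o(x)=\frac{\lambda(L(Z)-L(1))}{(1-\lambda)^2},\qquad \gamma\delta\le L(Z)-L(1)\le\frac{2A\delta}{\alpha_{\min}}.$$
Each observation raises $s$ by between $4\Lambda/5$ and $6\Lambda/5$, so $o(x)\ge e^{4M\Lambda/5}-1$. We can therefore fix $M$, independently of $\delta$, such that
$$\frac{o(x')}{o(x)}<1+\gamma\delta\le\frac{\beta_0(Z)}{\beta_1(Z)}.\tag{22}$$
For this $M$, the belief $x'$ is bounded away from $1$. Hence $x'-x\ge c_1\delta$, and also $x'-x=O(\delta)$.

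*The costs.* Let $y=T_1(T_0(x,Z),Z)$. By (22), $T_1(\pi,Z)<T_0(x,Z)$ for all $\pi\in[x,x']$. Thus (19) gives $\Phi_1(\cdot,y)\ge\alpha(Z)^2$ on $[x,x']$, and this interval lies in $W$.

Choose the costs of Lemma 3 with $a=1$ and $\pi_\circ=(x+x')/2$. On $[x,x']$, the integrand in (10) is at most $-(\gamma\alpha(Z)^2S-1)k_1$. By (18),
$$f_1(x)\ge c_2\delta^2,\qquad f_1(x')\le-c_2\delta^2 .$$

Any earlier belief $\pi$ on the path to $x'$ satisfies $s(\pi)\le s(x')-4\Lambda/5$, and hence $\pi\le x'-c_3$. Its one-step posteriors are at most $y$, where $f_2\le0$. Also, $\bar\pi_1\ge x'-O(\delta)$ by Lemma 3. For small $\delta$, equation (7) therefore gives
$$f_1(\pi)\le k_1(\pi-\bar\pi_1)\le-c_2\delta^2 .$$

*The loss.* Telescoping (3) shows that, for every policy,
$$C^\mu-C^*=\mathbb E_\mu\sum_{t\ge0}\rho^t\big[J_{a_t}(\pi_t)-V_{a_{t-1}}(\pi_t)\big],$$
and every summand is non-negative. Let $\mu$ be a threshold policy.

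- If $\mu$ does not escalate from level $0$ at $x$, it does not escalate at any smaller belief. Along the first sequence it stays at level $0$ through time $M$, and the bracket at time $M$ is $f_1(x)\ge c_2\delta^2$.
- If $\mu$ escalates at $x$, it also escalates at $x'$. Along the second sequence it first escalates at some time $t\le M$, and the bracket at that time is $-f_1(\pi_t)\ge c_2\delta^2$.

For small $\delta$, every observation has conditional probability at least $\alpha_{\min}/2$. In both cases,
$$C^\mu-C^*\ge(\rho\alpha_{\min}/2)^M c_2\,\delta^2 .$$
This proves the theorem. ∎
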